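# THE LIMITS OF DUALITY FOR ERROR EXPONENTS: THE RELIABILITY RATE FUNCTION IS NP-HARD TO COMPUTE TO HIGH PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duality reduces the reliability rate function of a discrete memoryless channel to a one-parameter family of convex programs. We show that the search over the remaining parameter is intractable. Unless P = NP, the function cannot be computed to $b$ digits in time polynomial in $b$ and the input length, even above the critical rate and for nearly equal transition probabilities. The critical rate is also hard to compute in this sense. The random coding exponent can be found with relative error $\varepsilon$, up to an exponentially small additive term, in time $\varepsilon^{-1/2}$ times a polynomial. The power $1/2$ is optimal under the Strong Exponential Time Hypothesis. In lossy source coding, it is NP-hard to decide whether Marton's exponent is finite.

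**Key Words:** Duality in Convex Optimization; Computational Complexity; Reliability Rate Function; Gallager Function; Critical Rate; Marton's Exponent.

## 1. INTRODUCTION

The basic quantities of information theory are values of extremum problems with entropy functionals. Channel capacity (Shannon (Ref. 1)) and the rate distortion function are given by convex programs, for which there are classical algorithms (Blahut (Ref. 2)). Error exponents were put in a similar form by Blahut (Ref. 3). Ben-Tal, Teboulle and Charnes (Ref. 4) treated them by a duality theory for entropy constrained programs, and pointed to efficient computation as a use of the dual. This paper determines how efficient that computation can be.

Let $P(k|j)$ be a channel with $n$ inputs, $m$ outputs and capacity $C$. Let $\mathbb P^n$ be the probability simplex, $J$ the relative entropy and $I$ the mutual information, in natural units. The reliability rate function, or sphere packing exponent, is

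$$E(R)=\max_{p\in\mathbb P^n}\ \min_{Q:\,I(p,Q)\le R}\ \sum_j p_j\,J\big(Q(\cdot|j),P(\cdot|j)\big).$$

Its dual representation (Refs. 3, 4) is

$$E(R)=\sup_{\delta\ge0}\{E_0(\delta)-\delta R\},\qquad E_0(\delta)=\max_{p\in\mathbb P^n}E_0(\delta,p),\tag{1}$$

where

$$E_0(\delta,p)=-\log\sum_k\Big(\sum_jp_jP(k|j)^{\alpha}\Big)^{1/\alpha},\qquad \alpha=\frac1{1+\delta}.\tag{2}$$

Restricting (1) to $0\le\delta\le1$ gives the random coding exponent $E_r(R)$. The rates at which $E=E_r$ form a half-line, whose left end is the critical rate $R_{cr}$. For $R_{cr}<R<C$, the common value is the exact exponent of the least attainable error probability (Gallager (Ref. 5), Shannon, Gallager and Berlekamp (Ref. 6)). On this range the reliability problem is regarded as solved.

For fixed $\delta$, finding $E_0(\delta)$ is a convex program. This is the problem treated by Arimoto (Ref. 7) and, recently and for quantum outputs as well, by Chu, Tseng and Li (Ref. 8) and Lai and Cheng (Ref. 9). An example of Gallager shows that $E_0(\delta)$ need not be concave; see Ref. 5 and Zhong, Alajaji and Campbell (Ref. 10). Since only one scalar is involved, this may look harmless.

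We know of no earlier complexity lower bound for (1). Boche and Deppe (Ref. 11) study the different question of Turing computability. NP-hardness is known for the Holevo capacity (Ref. 12) and for multiple access capacity regions (Ref. 13), where the nonconvexity involves many variables.

We prove four results. All data are rational and written in binary, $L$ is the input length, and the precision $b$ is written in unary.

**(A)** Computing $E(R)$ within $2^{-b}$ is NP-hard. This holds at a fixed rate with $R_{cr}<R<C$, with $E(R)$ bounded away from zero, and with every $mP(k|j)$ in any prescribed neighborhood of 1. It is also NP-hard to compute $R_{cr}$ within $2^{-b}$, or to find an input distribution within total variation distance $1/3$ of a maximizer in (1) (Theorem 3.2).

**(B)** With $O(N)$ inputs and outputs, $E$ can have at least $2^N-1$ corners between $R_{cr}$ and $C$ (Theorem 3.3).

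**(C)** For every channel, $E_r(R)$ can be found within $\varepsilon E_r(R)+2^{-b}$ in time $\varepsilon^{-1/2}\,\mathrm{poly}(L,b,\log(1/\varepsilon))$. Under the Strong Exponential Time Hypothesis (Ref. 14), no smaller power of $1/\varepsilon$ is possible (Theorem 3.4).

**(D)** It is NP-hard to decide whether the source coding exponent of Marton (Ref. 15) is finite, even for a uniform source (Theorem 4.1). Ahlswede (Ref. 16) showed that this exponent can be discontinuous, and Jitsumatsu (Ref. 17) computes it by a search over parameters.

By (C), hardness of the value $E(R)$ above the critical rate necessarily concerns high precision. Nothing is claimed about the best codes below the critical rate.

Section 2 studies a quadratic program with one nonconvex direction. Section 3 realizes it inside the Gallager function, and Section 4 inside a rate distortion problem.

## 2. COMPLEXITY OF PROGRAMS WITH ONE NONCONVEX DIRECTION

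For $v\in\mathbb R^h$ put $\|v\|=(h^{-1}\sum_i v_i^2)^{1/2}$. Fix a rational $\kappa\in(0,1/10]$. A *$\kappa$-system* consists of a rational $h\times s$ matrix $M$ with entries in $[-1,1]$ and rational vectors $a,w\in[1-\kappa,1+\kappa]^s$, such that

$$\Pi=\{x\in\mathbb P^s:Mx=0\}$$

is nonempty. Consider the program

$$\text{(Q)}\qquad q^*=\max_{x\in\Pi}q(x),\qquad q(x)=(a\cdot x)^2-w\cdot x,$$

and the related quantities

$$G(\lambda)=\max_{x\in\Pi}\{2\lambda\,a\cdot x-\lambda^2-w\cdot x\},\qquad \Phi=\max_{x\in\Pi}\frac{(a\cdot x)^2}{w\cdot x}.$$

The expression in braces equals $q(x)-(\lambda-a\cdot x)^2$. Hence $\max G=q^*$, and this maximum is attained in $[0.9,1.1]$.

Programs of type (Q) were shown to be NP-hard by Pardalos and Vavasis (Ref. 18). We need a version with a sharp gap, of order $4^{-N}$ for $N$ Boolean variables. We obtain it by repeated folding, an idea used by Ben-Tal and Nemirovski (Ref. 19) to approximate the circle and by Yarotsky (Ref. 20) to approximate the parabola.

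We begin with an effective form of Hoffman's error bound (Ref. 21).

**Lemma 2.1** Given a $\kappa$-system, one can compute in polynomial time an integer $H\ge1$ such that every $x\in\mathbb P^s$ is within $\ell_1$-distance $H\|Mx\|$ of $\Pi$.

**Proof:** Consider the polytope $\{(x,\xi):x\in\mathbb P^s,\ \|Mx\|_\infty\le\xi\le1\}$. Cramer's rule and Hadamard's inequality give, in polynomial time, an integer $H_0\ge 1$ such that each vertex has $\xi=0$ or $\xi\ge1/H_0$. Write $(x,\|Mx\|_\infty)$ as a convex combination of vertices. Those with $\xi>0$ have total weight at most $H_0\|Mx\|_\infty$. Replacing them by a point of $\Pi$ moves $x$ into $\Pi$, by a distance at most $2H_0\|Mx\|_\infty$. Take $H=2hH_0$. □

For $1\le i\le N$ let $c_i=1+(N-i)/2$. Introduce variables $y_i,\bar y_i\ge0$, put $t_i=y_i-\bar y_i$ and $t_{N+1}=0$, and impose

$$y_i+\bar y_i=c_i+t_{i+1}/2,\qquad i=1,\dots,N.\tag{3}$$

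Define the affine function $u=\sum_i4^{1-i}(c_i^2+c_it_{i+1})$.

**Lemma 2.2** Every solution of (3) satisfies $1\le y_i+\bar y_i\le N+1-i$ and

$$u-t_1^2=\sum_i4^{2-i}y_i\bar y_i.\tag{4}$$

For each truth assignment to $N$ variables there is exactly one solution with $\bar y_i=0$ for the true variables and $y_i=0$ for the false ones. These $2^N$ solutions have distinct values of $t_1$.

**Proof:** The bounds follow by backward induction, using $|t_{i+1}|\le N-i$. Squaring (3) gives

$$t_i^2+4y_i\bar y_i=c_i^2+c_it_{i+1}+t_{i+1}^2/4.$$

Multiply by $4^{1-i}$ and sum to obtain (4).

For an assignment, (3) becomes $t_i=\pm(c_i+t_{i+1}/2)$ with prescribed signs, which is solved backward from $i=N$. Since $|t_i|\ge1$, the number $t_i$ determines both the $i$-th sign and $t_{i+1}$. Thus $t_1$ determines the assignment. □

**Theorem 2.1** From a formula in conjunctive normal form with $N$ variables and length $L$, one can construct in polynomial time a $\kappa$-system and a rational $\gamma$, with $4^{-N}/\mathrm{poly}(L)\le\gamma\le1$, such that:

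(a) If the formula is satisfiable, then $q^*=\gamma$, $\Phi\ge1+0.9\gamma$, and $q(x)\le\frac{10}9\gamma x_1$ on $\Pi$.

(b) If it is unsatisfiable, then $q^*=0$, $\Phi=1$, and $q(x)\le-\gamma x_1$ on $\Pi$.

(c) In both cases $G(\lambda)\le0$ for all $\lambda\le1$, and $G(\lambda)=0$ for some $\lambda\in[0.9,1-\gamma]$.

**Proof:** We may assume that no clause repeats a variable. Add a new first variable and a unit clause requiring it to be true, and let $N$ now include this variable.

Represent the $i$-th variable by $y_i$ and its negation by $\bar y_i$. Adjoin to (3) a variable $z\in[0,1]$, and require the literals of each clause to have sum at least $z$. Turn these requirements and $z\le 1$ into equations by nonnegative slack variables.

If there are $N'$ clauses, the $y_i$, the $\bar y_i$ and the slacks have sum at most $S=(N'+1)N^2+1$. Let $x_1=9z/10$. Let the next coordinates of $x$ be the other variables divided by $10S$, and let a last coordinate bring the sum to 1. Homogenize the equations by means of $\sum_jx_j=1$, and scale their coefficients into $[-1,1]$. This defines $M$, and $\Pi$ is an affine copy of the solution set. It contains every assignment solution with $z=0$.

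Now $t_1,u,z$ are linear forms in $x$, with coefficients bounded by an integer $A=\mathrm{poly}(L)$. Put

$$\sigma=\kappa/(4A),\qquad \omega=4^{1-N}/N,\qquad\gamma=\sigma^2\omega,$$

and define $a,w$ by the following identities on $\mathbb P^s$:

$$a\cdot x=1+\sigma t_1,\qquad w\cdot x=1+2\sigma t_1+\sigma^2(u-\omega z).$$

This is a $\kappa$-system, and

$$q(x)=\gamma z-\sigma^2(u-t_1^2).\tag{5}$$

By (4), $q\le\gamma z$ on $\Pi$, and $q=0$ at assignment solutions with $z=0$. A satisfying assignment allows $z=1$, since each true literal has value at least 1. As $(a\cdot x)^2/(w\cdot x)=1+q(x)/(w\cdot x)$, part (a) follows.

For (b), take $x\in\Pi$ with $z>0$, and declare variable $i$ true when $y_i\ge\bar y_i$. Some clause is violated. One of its literals has value at least $z/N$. The opposite literal is at least as large, so it has value at least $1/2$. By (4), $u-t_1^2\ge2\omega z$, and hence $q(x)\le-\gamma z$. This also holds for $z=0$, and (b) follows.

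For (c), let $\lambda\le1$ and $x\in\Pi$. If $t_1\le0$, then $\bar y_1\ge1/2$, while the unit clause gives $y_1\ge z$. Thus $u-t_1^2\ge2z$ and $q(x)\le0$. If $t_1>0$, then $(\lambda-a\cdot x)^2\ge\sigma^2t_1^2$, and so

$$q(x)-(\lambda-a\cdot x)^2\le\sigma^2(\omega z-u)\le0,$$

because $u\ge t_1^2+4y_1\bar y_1\ge1$. Finally, an assignment solution with first variable false and $z=0$ has $q=0$ and $a\cdot x\le1-\sigma\le1-\gamma$. Take $\lambda=a\cdot x$. □

**Theorem 2.2** For each $N$ there is a $\kappa$-system with $s=2N+3$ and $h=N+1$ such that $G(\lambda)\le-(\lambda-1)^2/2$ for all $\lambda$, with equality at $2^N$ points of $[0.9,1.1]$.

**Proof:** Use the preceding construction with no clauses and no added variable, but set $w\cdot x=1+2\sigma t_1+2\sigma^2u$. With $\mu=\lambda-1$,

$$2\lambda\,a\cdot x-\lambda^2-w\cdot x=-\tfrac12\mu^2-\tfrac12(\mu-2\sigma t_1)^2-2\sigma^2(u-t_1^2).$$

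Apply Lemma 2.2, noting that $|2\sigma t_1|\le\kappa/2$. □

## 3. AN APPLICATION TO CHANNEL CODING

We first record the properties of the Gallager function that will be needed. Monotonicity and concavity are classical (Ref. 5). The bound on the third derivative is used in the algorithm.

**Lemma 3.1** Let $\varphi(\delta)=E_0(\delta,p)$. Then $\varphi(0)=0$, $\varphi'(0)=I(p,P)$, and $\varphi$ is nondecreasing and concave on $[0,\infty)$. If $\Lambda\ge1$, and all nonzero $p_j$ and $P(k|j)$ are at least $e^{-\Lambda}$, then

$$|\varphi'''|\le10\Lambda|\varphi''|.$$

**Proof:** Discard inputs and outputs of probability zero. Put

$$A_k(\alpha)=\log\sum_jp_jP(k|j)^\alpha,\qquad \ell_k(\delta)=A_k(\alpha)/\alpha,$$

and let $\pi_k$ be the distribution proportional to $p_jP(k|j)^\alpha$. Then

$$\ell_k'=-J(\pi_k,p),\qquad \ell_k''=\alpha^3A_k'',\qquad \ell_k'''=-3\alpha^4A_k''-\alpha^5A_k'''.$$

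Here $A_k''$ and $A_k'''$ are the second and third central moments of $\log P(k|j)\in[-\Lambda,0]$ under $\pi_k$. Hence $-\Lambda\le\ell_k'\le0$, $\ell_k''\ge0$ and $|\ell_k'''|\le4\Lambda\ell_k''$.

We have $-\varphi=\log\sum_ke^{\ell_k}$. With expectations taken under weights proportional to $e^{\ell_k}$,

$$-\varphi'=\mathbb E\ell',\qquad-\varphi''=\mathbb E\ell''+\operatorname{Var}\ell',\tag{6}$$

$$-\varphi'''=\mathbb E\ell'''+3\,\mathbb E[(\ell'-\mathbb E\ell')\ell'']+\mathbb E(\ell'-\mathbb E\ell')^3.$$

Thus $|\varphi'''|\le7\Lambda\,\mathbb E\ell''+\Lambda\operatorname{Var}\ell'$. At $\delta=0$ the weights are the output probabilities and $\pi_k$ is the posterior. All the assertions follow. □

We now attach a channel to a $\kappa$-system. Choose $\beta\in(0,1/2]$ and pairs $d_j=(d_{j1},d_{j2})\in(0,1/2]^2$. The $4s$ inputs are $(j,\xi_1,\xi_2)$ and the $8h$ outputs are $(i,\chi_0,\chi_1,\chi_2)$, where the $\xi$'s and $\chi$'s are signs. The transition probabilities are

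$$\frac1{8h}(1+\chi_0\beta M_{ij})(1+\chi_1\xi_1d_{j1})(1+\chi_2\xi_2d_{j2}).\tag{7}$$

The first factor will penalize violations of $Mx=0$. The other two are binary symmetric channels, which give column $j$ an adjustable reward depending on $\delta$. Define

$$g(\delta,t)=\frac1{\alpha-1}\log\frac{(1+t)^\alpha+(1-t)^\alpha}2,\qquad \Gamma(\delta,d_j)=g(\delta,d_{j1})+g(\delta,d_{j2}).$$

These functions extend analytically across $\delta=0$. The product $\delta\,\Gamma(\delta,d_j)$ is the Gallager function of the two binary channels in parallel, with uniform input. Writing $M_j$ for the $j$-th column of $M$, put

$$K_j(\delta)=\Gamma(\delta,d_j)+\tfrac12\alpha\beta^2\|M_j\|^2.$$

The function $e^{-E_0(\delta,p)}$ is convex in $p$, and is unchanged when $\xi_1$ or $\xi_2$ is reversed in all inputs. So among distributions whose $j$-marginal is $x\in\mathbb P^s$, the one with uniform signs is optimal. Denote its Gallager function by $E_0(\delta,x)$.

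**Lemma 3.2** Let $0<\delta\le2$, and suppose that the numbers $K_j(\delta)$ lie in an interval of length $\rho\le\beta^2$. Then, with absolute implied constants,

$$E_0(\delta,x)/\delta=\sum_jx_jK_j(\delta)-\tfrac12\alpha\beta^2\|Mx\|^2+O(\beta^3)\qquad(x\in\mathbb P^s),\tag{8}$$

$$E_0(\delta)/\delta=\max_{x\in\Pi}\sum_jx_jK_j(\delta)+O(\beta^3+H^2\rho^2/\beta^2).\tag{9}$$

**Proof:** Put $e_j=(\Gamma(\delta,d_j)-\Gamma(\delta,d_1))/\beta^2$, so that $|e_j|\le2$. Since $1-\alpha=\alpha\delta$, substitution in (2) gives $E_0(\delta,x)=\delta\Gamma(\delta,d_1)+\Psi(\delta,\beta)$, where

$$\Psi(\delta,\beta)=-\log\frac1{2h}\sum_{i,\chi}\Big(\sum_jx_je^{-\alpha\delta\beta^2e_j}(1+\chi\beta M_{ij})^\alpha\Big)^{1/\alpha}.$$

Freeze the $e_j$, and regard $\Psi$ as a function on $[0,2]\times[0,1/2]$. Both sums are averages of quantities bounded above and away from zero. Therefore all partial derivatives of $\Psi$ of order at most four are bounded by an absolute constant. Moreover $\Psi(0,\beta)=0$ identically, so $\partial_\beta^3\Psi=O(\delta)$.

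Up to second order in $\beta$, the term indexed by $(i,\chi)$ is

$$1+\chi\beta(Mx)_i-\delta\beta^2\sum_jx_j\big(e_j+\tfrac12\alpha M_{ij}^2\big)+\tfrac12\alpha\delta\beta^2(Mx)_i^2.$$

The linear term averages to zero. Taylor's formula, with remainder $O(\delta\beta^3)$, gives (8).

By Lemma 2.1, $\sum_jx_jK_j$ exceeds its maximum over $\Pi$ by at most $\rho H\|Mx\|$. Since

$$\rho H\|Mx\|-\tfrac12\alpha\beta^2\|Mx\|^2\le H^2\rho^2/(2\alpha\beta^2),$$

we obtain (9). □

The next lemma shows that the value and the slope of each reward can be set independently.

**Lemma 3.3** Fix a rational $\delta_0\in[0,1]$ and $\zeta\in(0,1]$. The map

$$T(d)=\big(\Gamma(\delta_0,d),\ \partial_\delta\Gamma(\delta_0,d)\big)$$

is an analytic diffeomorphism from an open subset of $(0,\zeta/4)^2$ onto a neighborhood of a rational point $(\Gamma_0,\Gamma_1)$. Near that point its inverse can be evaluated to any precision in polynomial time.

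**Proof:** The binomial series gives

$$g=\frac\alpha2\Big[t^2+\frac{3-\alpha-\alpha^2}{6}\,t^4+O(t^6)\Big],\qquad\frac{\partial_\delta\partial_tg}{\partial_tg}=-\alpha+\frac{\alpha^2(1+2\alpha)}3\,t^2+O(t^4).$$

The last ratio is not constant in $t$. Hence the Jacobian of $T$ is nonsingular at some point of $(0,\zeta/4)^2$. Apply the inverse function theorem and choose a rational point in the image.

Let $Y$ be a fixed rational matrix close to the inverse Jacobian there. For nearby targets $v$, the map $d\mapsto d-Y(T(d)-v)$ is a contraction of a small ball. Since $T$ is elementary, $O(b)$ rounded iterations give $b$ digits in polynomial time. □

Put $d^0=T^{-1}(\Gamma_0,\Gamma_1)$ and $B(\delta)=\delta\,\Gamma(\delta,d^0)$, and define

$$R_0=B'(\delta_0)=\Gamma_0+\delta_0\Gamma_1,\qquad\tau_0=B(\delta_0)-\delta_0R_0,\qquad V=-B''(\delta_0).$$

By (6), $B'\ge 0$ and $B''<0$ on $[0,\infty)$. Hence $R_0>0$ and $V>0$, and $\tau_0>0$ when $\delta_0>0$. The numbers $R_0$ and $\tau_0$ are rational, and $V$ is computable to any precision in polynomial time.

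In the next theorem, implied constants and the meaning of "small enough" depend only on $\delta_0$ and $\zeta$.

**Theorem 3.1** Let $\kappa$ be small enough. Given a $\kappa$-system and a small enough rational $\theta>0$, one can construct in polynomial time a rational channel (7), with $|mP(k|j)-1|\le\zeta$ for all entries, that has the following properties.

(a) Suppose $\delta_0>0$. For $|\lambda-1|\le2$ and $|r|\le1$ put

$$\delta=\delta_0+\theta^5(\lambda-1),\qquad R=R_0+V\theta^5r/2.$$

Then

$$E_0(\delta)-\delta R=\tau_0-\delta_0(R-R_0)+\frac{V\theta^{10}}2\big\{G(\lambda)-r(\lambda-1)+O(H^2\theta^2)\big\}.\tag{10}$$

For $\delta\ge0$ outside this window, $E_0(\delta)-\delta R<E_0(\delta_0)-\delta_0R$.

(b) Suppose $\delta_0=0$. Then

$$E(R_0)=E_r(R_0)=\frac{\theta^{20}}{2V}\big\{\Phi+O(H^2\theta^2)\big\}.$$

**Proof:** Take $\beta=\theta^4$, and write $\alpha_0=1/(1+\delta_0)$. The bound on the entries will hold because $\beta,d_{j1},d_{j2}\le\zeta/4$.

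(a) By Lemma 3.3, choose rational $d_j$ satisfying, with errors $O(\theta^{12})$,

$$\Gamma(\delta_0,d_j)=\Gamma_0-\tfrac12\alpha_0\beta^2\|M_j\|^2+\frac{V\theta^{10}}{2\delta_0}(2a_j-1-w_j),$$

$$\partial_\delta\Gamma(\delta_0,d_j)=\Gamma_1+\frac{V\theta^5}{\delta_0}(a_j-1).$$

Then $d_j-d^0=O(\theta^5)$, so the second $\delta$-derivatives of $\Gamma(\cdot,d_j)$ and $\Gamma(\cdot,d^0)$ differ by $O(\theta^5)$. Put $\mu=\lambda-1$. In the window, Taylor's formula gives

$$K_j(\delta)=\Gamma(\delta,d^0)+\frac{V\theta^{10}}{2\delta_0}\big[2a_j-1-w_j+2\mu(a_j-1)\big]+O(\theta^{12}),$$

$$B(\delta)-\delta R_0=\tau_0-\tfrac12V\theta^{10}\mu^2+O(\theta^{15}).$$

Lemma 3.2 applies with $\rho=O(\theta^{10})$, and the error in (9) is $O(H^2\theta^{12})$. Since

$$2a_j-1-w_j+2\mu(a_j-1)-\mu^2=2\lambda a_j-\lambda^2-w_j,$$

we obtain (10). In the same way (8) gives, for every $x\in\mathbb P^s$,

$$E_0(\delta,x)-\delta R_0=\tau_0+\frac{V\theta^{10}}2\Big\{q(x)-(\lambda-a\cdot x)^2-\frac{\alpha_0\delta_0}{V\theta^2}\|Mx\|^2+O(\theta^2)\Big\}.\tag{11}$$

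At rate $R$, the braces acquire the term $-r\mu$, and their dependence on $\mu$ is

$$-\mu^2+2\mu(a\cdot x-1)-r\mu+O(\theta^2).$$

This is smaller at $\mu=\pm2$ than at $\mu=0$. By concavity, $E_0(\delta,x)-\delta R$ is smaller everywhere outside the window than at $\delta_0$. Choosing $x$ optimal for the given $\delta$ proves the last assertion of (a).

(b) Here $R_0=\Gamma_0$ and $V=-2\Gamma_1$. Choose $d_j$ satisfying, with errors $O(\theta^{12})$,

$$\Gamma(0,d_j)=\Gamma_0-\tfrac12\beta^2\|M_j\|^2+\theta^{10}a_j,\qquad\partial_\delta\Gamma(0,d_j)=\Gamma_1w_j.$$

This is possible because $\kappa$ is small. For $\delta=\theta^{10}\lambda/V$ with $0\le\lambda\le3$,

$$K_j(\delta)=R_0+\theta^{10}(a_j-\lambda w_j/2)+O(\theta^{12}).$$

By (9),

$$E_0(\delta)-\delta R_0=\frac{\theta^{20}}{2V}\Big\{\max_{x\in\Pi}(2\lambda\,a\cdot x-\lambda^2w\cdot x)+O(H^2\theta^2)\Big\}.$$

The maximum of the main term in braces over $0\le\lambda\le3$ is $\Phi$.

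At $\lambda=3$ we have $6a_j-9w_j\le-1.5$. So (8) shows that $E_0(\delta,x)-\delta R_0<0$ there, for every $x\in\mathbb P^s$. This concave function vanishes at $\delta=0$, and hence remains negative for all larger $\delta$. The window lies in $[0,1]$, which proves (b). □

We can now prove the main result.

**Theorem 3.2** For each $\zeta\in(0,1]$ there are rational constants $R_0,\tau_0>0$ such that the following problems are NP-hard for rational channels with $|mP(k|j)-1|\le\zeta$.

(a) Compute $E(R_0)$ within $2^{-b}$, given that $R_{cr}<R_0<C$ and $E(R_0)\ge\tau_0/2$.

(b) Under the same conditions, find an input distribution within total variation distance $1/3$ of some $p$ that attains $E(R_0)$ in (1).

(c) Compute $R_{cr}$ within $2^{-b}$; or decide, for a given rational $R$, whether $E(R)>E_r(R)$.

**Proof:** Apply Theorem 3.1(a) to the system of Theorem 2.1. Choose $\theta$ so that $H\theta/\gamma^2$ is a sufficiently small constant. Then $\theta$ has polynomial length, and the errors $O(H^2\theta^2)$ and $O(H\theta)$ below are at most $\gamma^2/100$.

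(a) Take $\delta_0=1/2$; this choice gives the constants of the statement. For $|r|\le1$, every maximizing $\delta$ lies in the window and so is less than 1. Taking $r=-1$ shows that $R_{cr}<R_0$. By (10),

$$E(R_0)=\tau_0+\tfrac12V\theta^{10}\{q^*+O(H^2\theta^2)\}.$$

In particular $E(R_0)\ge\tau_0/2>0$, so $R_0<C$. The cases $q^*=\gamma$ and $q^*=0$ are separated by at least $V\theta^{10}\gamma/4$. Polynomially many digits therefore decide satisfiability.

(b) Use the same channel. Let $p$ attain $E(R_0)$, and let $x$ be its $j$-marginal. Then $x$ with uniform signs is also optimal. Comparing it in (11) with a solution of (Q) gives

$$q(x)-\frac{\alpha_0\delta_0}{V\theta^2}\|Mx\|^2\ge q^*-O(\theta^2).$$

Since $q$ is bounded, $\|Mx\|=O(\theta)$. By Lemma 2.1 there is $x'\in\Pi$ with $\|x-x'\|_1=O(H\theta)$, and then $q(x')\ge q^*-O(H\theta)$.

Theorem 2.1 now gives $x_1\ge7/8$ if the formula is satisfiable, and $x_1\le1/8$ otherwise. A distribution within distance $1/3$ of $p$ separates these cases.

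(c) Take $\delta_0=1$, with the corresponding constants $R_0$ and $V$, and let $\gamma/8\le r\le\gamma/4$. The condition $\delta\le1$ now means $\lambda\le1$.

Suppose the formula is satisfiable. By Theorem 2.1, $G(\lambda)-r(\lambda-1)$ is at most $\gamma/2$ on $[-1,1]$, and is at least $0.9\gamma$ at a maximizer of $G$. By Theorem 3.1(a), $E(R)>E_r(R)$.

Suppose it is unsatisfiable. The same function is at most 0 on $[1,3]$, and is at least $\gamma^2/8$ at the point given by Theorem 2.1(c). Hence $E(R)=E_r(R)$.

Any rational $R$ in this range proves the assertion about the decision problem. Moreover, $R_{cr}\ge R_0+V\theta^5\gamma/8$ in the first case, and $R_{cr}\le R_0+V\theta^5\gamma/16$ in the second. □

**Remark 3.1** A pair $(p,\delta)$ certifies a lower bound on $E(R)$. A tractable dual of the whole problem (1) would certify upper bounds, to within $2^{-b}$, by objects of polynomial length that can be checked in polynomial time. By the proof of (a), these would be certificates of unsatisfiability. So no such dual exists unless NP = coNP.

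The next result needs no complexity assumption.

**Theorem 3.3** For each $N$ there is a strictly positive channel with $8N+12$ inputs and $8N+8$ outputs for which $E$ is nondifferentiable at $2^N-1$ or more rates in $(R_{cr},C)$.

**Proof:** Apply Theorem 3.1(a), with $\delta_0=1/2$, to the system of Theorem 2.2. For small $\theta$, all rates with $|r|<1$ lie in $(R_{cr},C)$, as in the preceding proof.

Let $\lambda_1<\dots<\lambda_{2^N}$ be the points of equality in Theorem 2.2, and let $R_i$ correspond to $r_i=1-\lambda_i$. The unique maximizer of $G(\lambda)-r_i(\lambda-1)$ is $\lambda_i$.

The function $G(\lambda)+(\lambda-1)^2$ is convex and piecewise linear. It lies below $(\lambda-1)^2/2$ and touches it at each $\lambda_i$. Hence it has a breakpoint $\lambda'\in(\lambda_i,\lambda_{i+1})$. For some small $t>0$,

$$2G(\lambda')<G(\lambda'-t)+G(\lambda'+t).$$

By (10), the corresponding strict inequality holds for $E_0$ when $\theta$ is small. Thus the value $\delta'$ corresponding to $\lambda'$ does not maximize (1) at any rate. Also by (10), for small $\theta$ all maximizers at $R_i$ are below $\delta'$, and all maximizers at $R_{i+1}$ are above it.

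At these rates, the subdifferential of the convex function $E$ is the convex hull of the numbers $-\delta$ with $\delta$ a maximizer. So $-\delta'$ is a subgradient at some rate strictly between $R_{i+1}$ and $R_i$. A maximizer at that rate supplies a different subgradient, and $E$ has a corner there. One sufficiently small $\theta$ serves for all $i$. □

Finally we determine the cost of approximation. The Strong Exponential Time Hypothesis states that for each $c<1$ there is a clause length for which satisfiability in $N$ variables cannot be decided in time $O(2^{cN})$.

**Theorem 3.4** Given a rational channel, rationals $R\ge0$ and $\varepsilon\in(0,1)$, and an integer $b\ge1$, consider the problem of finding $\hat E$ with

$$|\hat E-E_r(R)|\le\varepsilon E_r(R)+2^{-b}.$$

(a) It can be solved in time $\varepsilon^{-1/2}\,\mathrm{poly}(L,b,\log(1/\varepsilon))$.

(b) Under the Strong Exponential Time Hypothesis, $1/2$ cannot be replaced by any $c<1/2$. This holds even for strictly positive channels and rates with $E_r(R)=E(R)$.

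**Proof:** (a) For $\delta\in[0,1]$, the convex function $p\mapsto e^{-E_0(\delta,p)}$ takes values in $[1/n,1]$, since it is at least $\sum_jp_j^{1+\delta}$. It extends convexly to $\mathbb R^n$ by taking absolute values of the inner sums in (2). A convex function that can be evaluated to any precision in polynomial time can be minimized over the simplex to any precision in polynomial time, by the ellipsoid method (Ref. 22, Section 4.3). So $E_0(\delta)$ can be computed within $2^{-b-2}$ in polynomial time for rational $\delta\in[0,1]$.

Put $\nu=2^{-b-2}/n$. Choose an integer $\Lambda=\mathrm{poly}(L,b)$ such that $e^{-\Lambda}$ is at most $\nu/n$ and at most every nonzero entry of $P$. Let $\varepsilon'$ be the largest power of 2 not exceeding $\sqrt\varepsilon/(40\Lambda)$. Form the grid consisting of 0 and the points

$$2^{-l}(1+i\varepsilon'),\qquad1\le l\le\lceil\log_2(1/\nu)\rceil,\quad0\le i\le1/\varepsilon'.$$

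Return the largest computed value of $E_0(\delta)-\delta R$ on the grid. The running time is as stated, and the output is at most $E_r(R)+2^{-b-2}$.

For the lower bound, let $p^*$ attain $E_r(R)$, and put $p_j=(1-\nu)p_j^*+\nu/n$. Convexity and the range $[1/n,1]$ give

$$E_0(\delta,p)\ge E_0(\delta,p^*)-n\nu.$$

Let $\delta^*$ maximize $\psi(\delta)=E_0(\delta,p)-\delta R$ on $[0,1]$. Then $\psi(\delta^*)\ge E_r(R)-2^{-b-2}$. It suffices to find a grid point at which $\psi\ge(1-\varepsilon)\psi(\delta^*)-2^{-b-2}$.

If $\delta^*=1$, it is a grid point. If $\delta^*<\nu$, then $\psi(\delta^*)\le\nu\log n\le2^{-b-2}$, and the point 0 suffices.

Otherwise $\psi'(\delta^*)=0$. Put $v=-\psi''(\delta^*)$ and $t=\delta^*/(20\Lambda)$. By Lemma 3.1 and Gronwall's inequality, $v/2\le-\psi''\le2v$ within distance $t$ of $\delta^*$. Concavity gives $\psi(\delta^*-t)\ge0$, so

$$\psi(\delta^*)\ge vt^2/4.$$

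Some grid point $\delta$ satisfies $|\delta-\delta^*|\le\varepsilon'\delta^*\le\sqrt\varepsilon\,t/2$. At this point

$$\psi(\delta)\ge\psi(\delta^*)-\varepsilon vt^2/4\ge(1-\varepsilon)\psi(\delta^*).$$

(b) Apply Theorem 3.1(b) to the system of Theorem 2.1. Choose $\theta$ of polynomial length so that the error in braces is at most $\gamma/10$, and put $\tau=\theta^{20}/(2V)$. Then $E_r(R_0)\ge\tau(1+0.8\gamma)$ if the formula is satisfiable, and $E_r(R_0)\le\tau(1+0.1\gamma)$ otherwise.

Take $\varepsilon=\gamma/10$ and a polynomially bounded $b$ with $2^{-b}\le\gamma\tau/10$. Then $\hat E>\tau(1+0.4\gamma)$ exactly when the formula is satisfiable. Since $1/\varepsilon\le4^N\mathrm{poly}(L)$, an algorithm with power $c$ decides satisfiability in time $2^{2cN}\mathrm{poly}(L)$. For $c<1/2$ this contradicts the hypothesis. □

## 4. AN APPLICATION TO SOURCE CODING

Let $d(v,y)\ge0$ be a distortion matrix with a zero in every row, and let $\Delta>0$. For a source distribution $Q$, the rate distortion function $\mathcal R(Q)$ is the least mutual information of a test channel with mean distortion at most $\Delta$. Its dual representation (Blahut (Ref. 2), Berger (Ref. 23)) is

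$$\mathcal R(Q)=\sup_{\lambda\ge0}\ \min_\pi\Big\{-\sum_vQ_v\log\sum_y\pi_ye^{-\lambda(d(v,y)-\Delta)}\Big\},\tag{12}$$

where $\pi$ ranges over distributions on the reproduction alphabet. Marton's exponent for a source $Q_0$ is

$$F(R)=\inf\{J(Q,Q_0):\mathcal R(Q)>R\},\qquad\inf\emptyset=\infty.$$

It governs the probability that a code of rate $R$ exceeds the distortion level (Ref. 15).

**Theorem 4.1** Given a rational distortion matrix, rational $\Delta$ and $R$, and the uniform source on $n$ letters, it is NP-hard to distinguish $F(R)\le\log n$ from $F(R)=\infty$. It is also NP-hard to compute $\max_Q\mathcal R(Q)$ within $2^{-b}$.

**Proof:** Take the system of Theorem 2.1 with $\kappa=1/10$. Let $\eta>0$ be a small rational, and choose rationals $f_j$ with $|f_j-\sqrt{w_j}|\le\eta$. Implied constants below are absolute.

The source letters are $(j,\xi)$, with $\xi=\pm1$. Put $\Delta=3$, and introduce reproduction letters $(i,\chi)$, with $0\le i\le h$ and $\chi=\pm1$. Set

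$$d\big((j,\xi),(i,\chi)\big)=3+\eta a_j+\begin{cases}\chi\xi f_j,&i=0,\\ \chi M_{ij}/2,&i\ge1.\end{cases}$$

For each source letter add one more reproduction letter, at distortion 0 from it and $\eta^{-2}$ from all the others. We claim that

$$\max_Q\mathcal R(Q)=\tfrac12\eta^2\{\Phi+O(H\eta)\}.\tag{13}$$

For the upper bound, let $Q$ have $j$-marginal $x$. If $|(Mx)_i|\ge3\eta$ for some $i$, one of the letters $(i,\pm1)$ has mean distortion at most 3, and $\mathcal R(Q)=0$.

Otherwise $x$ is within $3H\eta$ of $\Pi$. Taking $\pi$ uniform on $(0,\pm1)$ in (12) gives

$$\mathcal R(Q)\le\sup_{\lambda\ge0}\Big\{\lambda\eta\,a\cdot x-\sum_jx_j\log\cosh(\lambda f_j)\Big\}.$$

On $[0,3\eta]$ the function in braces is $\lambda\eta\,a\cdot x-\frac12\lambda^2w\cdot x+O(\eta^3)$. It is concave, vanishes at 0, and is negative at $3\eta$. Its supremum is therefore

$$\frac{\eta^2(a\cdot x)^2}{2\,w\cdot x}+O(\eta^3),$$

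which gives the upper bound in (13).

For the lower bound, let $x\in\Pi$ attain $\Phi$. Put $Q_{(j,\xi)}=x_j/2$ and $\lambda=\eta\,(a\cdot x)/(w\cdot x)\in[\eta/2,2\eta]$. Write $d((j,\xi),y)=3+\eta a_j+Z_y(j,\xi)$. Jensen's inequality in (12) yields

$$\mathcal R(Q)\ge\lambda\eta\,a\cdot x-\log\max_y\mathbb E_Qe^{-\lambda Z_y}.$$

For $y=(i,\chi)$, the variable $Z_y$ is bounded by 2 in absolute value, has mean zero, and has second moment at most $w\cdot x+O(\eta)$. Hence

$$\mathbb E_Qe^{-\lambda Z_y}\le1+\tfrac12\lambda^2w\cdot x+O(\eta^3).$$

For an added letter, $Z_y\ge-4$ on one source letter, of probability at most $1/2$, and $Z_y\ge\eta^{-2}-4$ elsewhere. The expectation is then at most $e^{8\eta}(\frac12+e^{-1/(2\eta)})<1$. This proves (13).

Choose $\eta$ of polynomial length so that the error in braces in (13) is at most $\gamma/10$, and set $R=\frac12\eta^2(1+\gamma/2)$. If the formula is satisfiable, some $Q$ has $\mathcal R(Q)>R$, and so $F(R)\le J(Q,Q_0)\le\log n$. If it is unsatisfiable, every $Q$ has $\mathcal R(Q)<R$, and $F(R)=\infty$. The values of $\max_Q\mathcal R(Q)$ in the two cases are separated by at least $\eta^2\gamma/4$, which proves the second assertion. □
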